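# Classifying Reductions Among Finite Learning Paradigms via Polytope Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocol–objective–resource (POR) reductions, introduced by Su, Wang and Chang, order learning paradigms by simulation with affine sample overhead. We determine this order for proper agnostic learning of finite binary classes at small excess risk. One class reduces to another exactly when its convex hull is a minor, in a topological sense, of the other's convex hull. Two classes are therefore equivalent exactly when their convex hulls are combinatorially isomorphic, so equivalence is decidable. Reducibility is not: no algorithm can decide it from the two tables of labels, and no computable function bounds the overhead. The order nevertheless has a natural complete family. Learning any class on $n$ points to any excess risk $\varepsilon$ reduces, with overhead $n^{O(1)}/\varepsilon^2$, to finding the majority label at each of $O(n\log n)$ points. The order $n\log n$ is optimal even with unlimited overhead, and reductions without overhead can require $2^{n-1}$ points.

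## 1 Introduction

A new notion of reduction raises three basic questions: what it preserves, whether its existence can be tested, and which problems are complete for it. For polynomial-time reductions, the discovery of complete problems is what turned a definition into a theory.

Su, Wang and Chang (2026) propose POR reductions as a counterpart for learning. Such a reduction simulates the data of one paradigm from the data of another, spends $aM+b$ real examples on $M$ simulated ones, and converts every successful learner. They show that reductions transfer sample-complexity bounds and induce a partial order on equivalence classes of paradigms. One of their aims is to make claims of containment auditable.

They leave the partial order itself undescribed. Their test for non-reducibility compares sample complexities at a prescribed overhead. Once the overhead is free, sample complexity says little about finite classes, since empirical risk minimization learns any such class $C$ from $O(\log(|C|/\delta)/\varepsilon^2)$ examples. One might expect all nontrivial finite classes to be equivalent. This leads to our question.

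> ***Given two finite concept classes, when does learning one reduce to learning the other, and can an algorithm tell?***

We show that the answer depends on the topology of the sets of hypotheses that can be optimal simultaneously.

**Contributions.**

- **A characterization of reducibility.** Theorem 3.2 identifies POR reducibility with a minor relation between polytopes. Corollary 3.4 identifies the equivalence classes with the combinatorial types of 0/1 polytopes.
- **Undecidability for explicit finite classes.** Theorem 4.1 shows that reducibility is undecidable and that the least overhead has no computable bound. The protocol is i.i.d., the labels are binary, and the loss is zero-one.
- **A complete paradigm of optimal size.** Theorem 4.2 reduces every class on $n$ points, at every accuracy, to a single paradigm on $O(n\log n)$ points, and proves a matching lower bound. Proposition 4.3 shows that overhead buys an exponential saving in size.

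**Scope.** Learners are proper and all distributions are allowed. The characterization holds below an explicit accuracy threshold that depends on the class. The upper bound of Theorem 4.2 holds at every accuracy. As in the POR framework, running time is not charged.

## 2 Preliminaries: Finite Agnostic Paradigms and Their Polytopes

Let $\mathcal X$ be finite, $\mathcal H=\{\pm1\}^{\mathcal X}$, and $\mathcal Z=\mathcal X\times\{\pm1\}$. Let $\Delta$ be the set of distributions on $\mathcal Z$, and let $R_D$ denote zero-one risk. A *class* is a nonempty set $C\subseteq\mathcal H$. It is a class *on $n$ points* if its members equal $+1$ outside a fixed set of $n$ points. Classes with different domains are compared by padding them in this way. We write $\mathcal H_d$ for the class of all $2^d$ labelings of $d$ points.

### 2.1 Paradigms and reductions

Put $w(D)_x=D(x,+1)-D(x,-1)$. The excess risk of $c\in C$ is
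$$r_C(c,D)=R_D(c)-\min_{\tilde c\in C}R_D(\tilde c)=\tfrac12\max_{\tilde c\in C}\langle w(D),\tilde c-c\rangle .$$
It is 1-Lipschitz in $D$ for the $\ell_1$ norm. Let $G_C^\varepsilon(D)=\{c\in C:r_C(c,D)\le\varepsilon\}$.

For $\varepsilon>0$, the paradigm $\mathrm{Ag}(C,\varepsilon)$ has environment class $\Delta$ and reveals i.i.d. examples at unit cost. It admits all randomized learners with output in $C$. Its performance functional is excess risk, and its accuracy regime is $\{\varepsilon\}$. For these paradigms, the definition of Su et al. (2026) specializes as follows.

**Definition 2.1 (POR reduction).** We write $\mathrm{Ag}(C,\varepsilon)\preceq\mathrm{Ag}(C',\varepsilon')$ if there are integers $a\ge1$ and $b\ge0$, a map $\Phi:\Delta\to\Delta$, and a compiler from learners for $C'$ to learners for $C$, such that for every learner $T$ and budget $M\ge0$:

1. With budget $aM+b$, the compiled learner causally generates a virtual run of $T$ with budget $M$, by a rule that does not depend on the environment.
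2. In environment $D$, the virtual run has the law of a run of $T$ in environment $\Phi(D)$.
3. Almost surely, if the virtual output lies in $G_{C'}^{\varepsilon'}(\Phi(D))$, then the real output lies in $G_C^\varepsilon(D)$.

The pair $(a,b)$ is the *overhead*. The reduction is *exact* if $(a,b)=(1,0)$.

**Definition 2.2 (Batch code).** A *batch code of length $k$* consists of an encoder $E:\mathcal Z^k\to\Delta$ and a decoder $g:C'\to C$. Put $\Phi_E(D)=\mathbb E_{S\sim D^k}E(S)$. The code is *valid at $D$* if
$$g\big(G_{C'}^{\varepsilon'}(\Phi_E(D))\big)\subseteq G_C^\varepsilon(D).$$

*Description and purpose.* A batch code turns each block of $k$ examples into one random example, and decodes the answer without looking at the data. Unlike a general compiler, it is described by finitely many real numbers.

### 2.2 Polytopes and minors

Let $P_C=\operatorname{conv}C$. Its vertex set is $C$. A *face of $C$* is the vertex set of a nonempty face of $P_C$, including $C$ itself. Equivalently, it is the set of risk minimizers for some distribution. The *carrier* $\operatorname{car}(p)$ of $p\in P_C$ is the smallest face whose convex hull contains $p$.

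For a face $F\ne C$, let $\gamma_F$ be the maximum of
$$\min_{c_0\in F,\ c\in C\setminus F}\tfrac12\langle v,c_0-c\rangle$$
over vectors $v$ with $\|v\|_1\le1/2$ for which $\langle v,\cdot\rangle$ is constant on $F$. Put $\gamma(C)=\min_F\gamma_F$, with $\gamma(C)=1$ for a singleton. This is a positive rational number, computable by linear programming. We call $\varepsilon$ *fine for $C$* if $0<\varepsilon<\gamma(C)$.

**Definition 2.3 (Polytope minor).** We write $C\sqsubseteq C'$ if there are a map $g:C'\to C$ and a continuous map $f:P_C\to P_{C'}$ such that
$$g(\operatorname{car}f(p))\subseteq\operatorname{car}(p)\qquad\text{for all }p\in P_C .$$

*Description and purpose.* The map $g$ colors the vertices of $P_{C'}$ by those of $P_C$. Each face of $P_C$ must then be drawn inside $P_{C'}$, using only faces whose colors all belong to it. The color classes play the role of the branch sets of a graph minor.

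## 3 Structural Results

All proofs are in Appendix B.

### 3.1 Characterization of reducibility

**Proposition 3.1 (Normal form).** *A reduction with overhead $(a,b)$ yields a batch code of length $a+b$ that is valid at every full-support distribution. A batch code of length $k$ that is valid at every distribution yields a reduction with overhead $(k,0)$.*

**Theorem 3.2 (Reductions are minors).** *Let $\varepsilon$ be fine for $C$ and $\varepsilon'$ be fine for $C'$. The following are equivalent:*

1. $\mathrm{Ag}(C,\varepsilon)\preceq\mathrm{Ag}(C',\varepsilon')$;
2. *some batch code is valid at every full-support distribution;*
3. $C\sqsubseteq C'$.

*The implication (1)⇒(3) also holds for arbitrary $\varepsilon'>0$, and (3)⇒(1) also holds for arbitrary $\varepsilon>0$.*

*Description and significance.* Condition (3) mentions no learners, samples or accuracies. Simulation forces the environment map to be continuous, and long batches approximate any continuous map. With free overhead, continuity is thus the only constraint that simulation imposes.

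### 3.2 Obstructions and equivalence classes

**Proposition 3.3 (Face obstruction).** *Let $(f,g)$ witness $C\sqsubseteq C'$, and let $\pi(F')$ be the smallest face of $C$ containing $g(F')$. Then $\pi$ is an order-preserving surjection from the faces of $C'$ onto the faces of $C$. Moreover, $\dim P_C\le\dim P_{C'}$.*

**Corollary 3.4 (Equivalence classes).** *At fine accuracies, $\mathrm{Ag}(C,\varepsilon)$ and $\mathrm{Ag}(C',\varepsilon')$ reduce to each other if and only if $P_C$ and $P_{C'}$ have isomorphic face lattices. In particular, equivalence is decidable.*

*Description and significance.* The face obstruction excludes all overheads at once. The corollary shows that the order is far from collapsing: an equivalence class records exactly which sets of hypotheses can tie for optimality.

*Worked example.* Singletons on $N$ points and thresholds on $N-1$ points both span simplices with $N$ vertices, so they are equivalent at fine accuracies. For $d+2\le N<2^d$, they are incomparable with $\mathcal H_d$: the simplex has larger dimension, and the cube has more vertices, whereas $g$ must be onto.

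## 4 Hardness Relations Among Finite Paradigms

### 4.1 Undecidability

**Theorem 4.1 (Reducibility is undecidable).** *Consider inputs consisting of two classes $C,C'$, given as tables of signs, and a rational $\varepsilon$ that is fine for both. The set of inputs with*
$$\mathrm{Ag}(C,\varepsilon)\preceq\mathrm{Ag}(C',\varepsilon)$$
*is recursively enumerable but undecidable. On this set, no computable function of the input bounds the least achievable value of $a+b$.*

*Description and significance.* A true claim of reducibility can always be confirmed by a finite search. However, no sound and effectively enumerable collection of obstructions refutes every false claim.

The proof encodes whether a loop can be contracted. The main difficulty is that polytopes are contractible and a reduction may choose any coloring $g$. We construct two classes in which a counting argument forces every coloring to contract the prescribed loop.

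### 4.2 A complete paradigm

Learning $\mathcal H_d$ means finding the more likely label at each of $d$ points, with no constraints linking the points. These problems turn out to be complete.

**Theorem 4.2 (Completeness at size $n\log n$).**

1. *There are integers $d_n=O(n\log n)$ such that, for every class $C$ on $n\ge2$ points and every $\varepsilon\in(0,1]$,*
$$\mathrm{Ag}(C,\varepsilon)\preceq\mathrm{Ag}\big(\mathcal H_{d_n},\,1/(4d_n)\big)$$
*with overhead $(O(n^{11}/\varepsilon^2),\,0)$. The implied constants are absolute.*
2. *There are classes $C_n$ on $n$ points such that, if $\varepsilon$ is fine for $C_n$ and $\mathrm{Ag}(C_n,\varepsilon)\preceq\mathrm{Ag}(\mathcal H_d,\varepsilon')$ for some $\varepsilon'>0$ and some overhead, then*
$$d\ge(\tfrac12-o(1))\,n\log_3n .$$

*Description and significance.* The target paradigm depends on neither $C$ nor $\varepsilon$. Every acceptable answer to it decodes to an acceptable answer for $C$, so the reduction adds no failure probability. Quantizing the distribution would give a target that grows as $\varepsilon\to0$. We instead encode a Gibbs measure on $C$, using a metric entropy bound that is independent of the temperature.

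**Proposition 4.3 (Overhead is essential).** *Suppose that for every $\varepsilon>0$, the paradigm $\mathrm{Ag}(C,\varepsilon)$ reduces exactly to $\mathrm{Ag}(\mathcal H_d,\varepsilon')$ for some $\varepsilon'>0$. Then $d$ is at least the number of distinct edge directions of $P_C$. For*
$$C=(\{\pm1\}^{n-1}\times\{-1\})\cup\{(1,\dots,1)\},$$
*this gives $d\ge2^{n-1}$.*

*Description and significance.* Processing examples in batches shrinks the complete problem from exponential to nearly linear size.

## 5 Related Work

The framework and its preorder are due to Su et al. (2026). Reductions between concept classes go back to Pitt and Warmuth (1990). The closest earlier work is that of Chornomaz, Moran and Waknine (2024), whose reductions have the form of deterministic batch codes of length one. They use a Borsuk–Ulam argument to prove dimension lower bounds for reductions from realizable classification to convex optimization. The use of topology to obstruct a learning reduction thus appears in their work. In our setting, the topological condition is also sufficient, and it covers arbitrary causal compilers.

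Reductions to several binary problems underlie output codes (Dietterich and Bakiri, 1995) and error-correcting tournaments (Beygelzimer et al., 2009). Casalaina-Martin et al. (2017) showed that losses depending on several observations give access to polynomials in the distribution and can lower the dimension of a prediction. Theorem 4.2 and Proposition 4.3 establish a related tradeoff for reductions, with a tight bound on the size of the target.

Earlier undecidability results for learnability concern infinite or implicitly described classes (Ben-David et al., 2019; Caro, 2021). In finite settings, sample complexity is decidable (Gandolfi, 2020). To our knowledge, Theorem 4.1 is the first undecidability result for reductions between explicitly listed finite classes.

Our strategy is borrowed from distributed computing. There, carrier-respecting maps characterize solvable tasks (Herlihy and Shavit, 1999), and loop contraction yields undecidability and classification results (Gafni and Koutsoupias, 1999; Herlihy and Rajsbaum, 2003). Those tasks allow an arbitrary output complex, whereas we must work inside 0/1 polytopes and control an unrestricted decoder. Definition 2.3 is also related to the higher-dimensional minors of Nevo (2007) and Wagner (2011).

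## 6 Conclusion

For proper agnostic learning of finite binary classes at fine accuracy, the POR order is a minor order on the combinatorial types of 0/1 polytopes. Equality in this order is decidable, and comparison is not. Unconstrained labeling is complete, and $\Theta(n\log n)$ points are necessary and sufficient to capture every class on $n$ points.

### 6.1 Limitations and Future Work

We do not classify improper or realizable learning, or reductions between two coarse accuracies. The encoders of Theorem 4.2 need not be efficient, and the exponent 11 is not optimized. It remains open whether each individual class reduces to $\mathcal H_d$ with $d$ proportional to the logarithm of its number of faces.

## Broader Impact Statement

These results are mathematical, and we foresee no direct societal risk. They limit how fully the verification of containment between learning problems can be automated.

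## Appendix A. Further Discussion of the Definition

Condition 3 of Definition 2.1 is an inclusion of events. One could ask only that the real success probability be at least the virtual one, which is all that sample-complexity transfer uses. Our results hold for this weaker notion too. The reductions we construct satisfy the stronger condition, and the proof of Proposition 3.1 uses condition 3 only when virtual success has probability one.

## Appendix B. Detailed Proofs

### B.1 Proof of Proposition 3.1

Suppose a reduction is given. Take $M=1$ and a learner that requests one example. Its virtual example is generated from private randomness and at most $k=a+b$ real examples. Draw $S\sim D^k$ in advance, and let $E(S)$ be the conditional law of the virtual example. By condition 1, $E$ does not depend on $D$. By condition 2, $\Phi=\Phi_E$.

For $c'\in C'$, compile the learner that always outputs $c'$, and take $M=0$. Let $g(c')$ be any output of the compiled learner that has positive probability when $D$ is uniform. This learner reads at most $b$ examples, so $g(c')$ has positive probability under every full-support $D$. If $c'\in G_{C'}^{\varepsilon'}(\Phi(D))$, the virtual run succeeds with probability one. Hence so does the real run, and $g(c')\in G_C^\varepsilon(D)$.

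Conversely, let $(E,g)$ be valid everywhere. Given $T$ and a budget $M'$, run $T$ with budget $\lfloor M'/k\rfloor$. Answer each request by drawing a fresh batch $S$ and sampling from $E(S)$. Apply $g$ to the output. Conditions 1–3 hold with $\Phi=\Phi_E$ and overhead $(k,0)$. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *For every class $C$ and every $\varepsilon>0$, there are continuous maps $\alpha:P_C\to\Delta$ and $\beta:\Delta\to P_C$ such that:*

- *(a) $\alpha(p)$ has full support, and $r_C(c,\alpha(p))\ge\gamma(C)$ for all $c\in C\setminus\operatorname{car}(p)$;*
- *(b) $\operatorname{car}\beta(D)\subseteq G_C^\varepsilon(D)$.*

*Proof.* (a) Let $v_F$ attain $\gamma_F$, and put $v_C=0$. Assign $v_F$ to the barycenter of $F$. Interpolate linearly on the barycentric subdivision to obtain $v(p)$, with $\|v(p)\|_1\le1/2$. Define
$$\alpha(p)(x,y)=\max\{y\,v(p)_x,0\}+\frac{1-\|v(p)\|_1}{|\mathcal Z|}.$$
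This distribution has full support, and $w(\alpha(p))=v(p)$.

The vector $v(p)$ is a convex combination of $v_{F_0},\dots,v_{F_j}$ for some chain $F_0\subset\dots\subset F_j=\operatorname{car}(p)$. Fix $c_0\in F_0$. If $c\notin F_j$, then $\frac12\langle v_{F_i},c_0-c\rangle\ge\gamma(C)$ for every $i$. Averaging proves (a).

(b) Put $t=|\mathcal X|/\varepsilon$, and let $\beta(D)$ be the Euclidean projection of $t\,w(D)$ onto $P_C$. The point $\beta(D)$ maximizes $\langle t\,w(D)-\beta(D),\cdot\rangle$ over $P_C$, so every $c\in\operatorname{car}\beta(D)$ does too. For such $c$ and any $\tilde c\in C$,
$$t\langle w(D),\tilde c-c\rangle\le\langle\beta(D),\tilde c-c\rangle\le2|\mathcal X|.$$
Thus $r_C(c,D)\le\varepsilon$. ∎

Let $\alpha',\beta'$ be the corresponding maps for $(C',\varepsilon')$.

**(1)⇒(2).** This is Proposition 3.1.

**(2)⇒(3).** The map $\Phi_E$ is polynomial, so $f=\beta'\circ\Phi_E\circ\alpha$ is continuous. We have
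$$g(\operatorname{car}f(p))\subseteq g\big(G_{C'}^{\varepsilon'}(\Phi_E(\alpha(p)))\big)\subseteq G_C^\varepsilon(\alpha(p))\subseteq\operatorname{car}(p).$$
The inclusions follow, in order, from (b), from validity, and from (a) with $\varepsilon<\gamma(C)$. Fineness of $\varepsilon'$ is not used.

**(3)⇒(1).** Let $\Psi=\alpha'\circ f\circ\beta$ and $E(S)=\Psi(\widehat D_S)$, where $\widehat D_S$ is the empirical distribution. The map $\Psi$ is uniformly continuous, and $\mathbb E\|\widehat D_S-D\|_1\le\sqrt{|\mathcal Z|/k}$. Hence, for large $k$,
$$\sup_D\|\Phi_E(D)-\Psi(D)\|_1<\gamma(C')-\varepsilon'.$$
If $c'\in G_{C'}^{\varepsilon'}(\Phi_E(D))$, then $r_{C'}(c',\Psi(D))<\gamma(C')$. By (a), $c'\in\operatorname{car}f(\beta(D))$. Therefore $g(c')\in\operatorname{car}\beta(D)\subseteq G_C^\varepsilon(D)$. The code is valid everywhere, and Proposition 3.1 applies. Fineness of $\varepsilon$ is not used. ∎

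### B.3 Proofs of Proposition 3.3 and Corollary 3.4

Clearly $\pi$ preserves order. Triangulate $P_{C'}$ without new vertices, and extend $g$ affinely on each simplex to a map $h:P_{C'}\to P_C$. Then $h(\operatorname{conv}F')\subseteq\operatorname{conv}g(F')$ for every face $F'$. It follows that $h\circ f$ maps each face of $P_C$ into itself.

Fix a face $F$ and put $Q=\operatorname{conv}F$. We claim that $h(f(Q))$ contains the relative interior of $Q$. This is clear if $Q$ is a point. Otherwise, the straight-line homotopy from $(h\circ f)|_{\partial Q}$ to the identity stays in $\partial Q$. If an interior point were missed, radial projection from it would extend $(h\circ f)|_{\partial Q}$ to a map $Q\to\partial Q$. The sphere $\partial Q$ would then be contractible, which is false.

The set $f(Q)$ is covered by the finitely many $\operatorname{conv}F'$ with $g(F')\subseteq F$. By the claim, one of them has an image under $h$ of dimension $\dim Q$. For this face, $\pi(F')=F$. Also $\dim\operatorname{conv}F'\ge\dim Q$, since $h$ is piecewise affine. This proves the proposition.

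For the corollary, mutual reducibility gives order-preserving surjections in both directions between two finite posets. Both are therefore bijections. Each injects the comparable pairs of one poset into those of the other, so the numbers of comparable pairs agree and both maps are isomorphisms.

Conversely, an isomorphism of face lattices induces a homeomorphism of barycentric subdivisions that maps faces onto the corresponding faces. It witnesses the minor relation in both directions, and Theorem 3.2 applies. ∎

### B.4 Proof of Theorem 4.1

We first construct classes with prescribed faces, in the spirit of Lawrence extensions (see Ziegler, 1995).

**Lemma B.2.** *Let $\mathcal N$ be a family of subsets of a finite set $S$, each of size at least two. For each $N\in\mathcal N$, introduce a block $N^*$ of $|N|$ new elements, with different blocks disjoint. Put $V=S\cup\bigcup_NN^*$. One can compute a class, indexed bijectively by $V$, whose faces are the nonempty $F\subseteq V$ satisfying*
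$$N\subseteq F\iff N^*\subseteq F\qquad\text{for all }N\in\mathcal N.\tag{$*$}$$

*Proof.* Let
$$L=\Big\{u\in\mathbb R^V:\sum_{i\in N}u_i=\sum_{i\in N^*}u_i\text{ for all }N\in\mathcal N\Big\}.$$
This space contains the constants. Take the domain $\mathcal X=L\cap\{0,1\}^V$, and put $c_i(x)=2x_i-1$ for $i\in V$.

For $s\in S$ and any choice of elements $i_N\in N^*$, the vector $e_s+\sum_{N\ni s}e_{i_N}$ lies in $\mathcal X$. Differences of such vectors include $e_i-e_j$ for any $i,j$ in a common block. Together these vectors span $L$: the first kind matches any values on $S$, and what remains has sum zero on each block.

Hence the value vectors of affine functions on $(c_i)_{i\in V}$ are exactly the members of $L$. The faces are therefore the nonempty zero sets of nonnegative members of $L$, and every such zero set satisfies $(*)$.

Conversely, let $F$ satisfy $(*)$. Put $u=0$ on $F$ and $u=1$ on $S\setminus F$. For each $N\not\subseteq F$, spread the mass $|N\setminus F|$ evenly over the nonempty set $N^*\setminus F$. Then $u\in L$ is nonnegative and has zero set $F$. All singletons satisfy $(*)$, so the $c_i$ are distinct. ∎

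**The source problem.** An instance is a finite simplicial complex $\Sigma$ with a cycle $s_1s_2s_3s_4$ on four distinct vertices. The question is whether this cycle is null-homotopic in $\Sigma$.

This is undecidable, because some finitely presented group has an undecidable word problem (Novikov, 1955; Boone, 1959). Given a word, triangulate the presentation complex and represent the word by a closed edge path. Then attach a triangulated cylinder joining that path to a new four-cycle.

**The construction.** Let $V_\Sigma$ be the vertex set of $\Sigma$, and let $m=|V_\Sigma|$. Indices are taken modulo 4. Take disjoint new sets $A_1,\dots,A_4$ of size $2m$, with union $A$. Call $\{x,y\}$ *opposite* if $x\in A_i$ and $y\in A_{i+2}$ for some $i$.

Let $K$ be the complex consisting of $\Sigma$ and all subsets of the four sets $A_i\cup A_{i+1}\cup\{s_i,s_{i+1}\}$. Let $B$ be its restriction to $A$. The simplices of $B$ are the subsets of $A$ containing no opposite pair. Sending $A_i$ to $s_i$ and fixing $\Sigma$ defines a simplicial map $\varphi:K\to\Sigma$.

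Let $\mathcal N$ be the family of minimal non-faces of $K$, and let $U$ be the union of their blocks $N^*$. Let $\mathcal M$ consist of the opposite pairs and the sets $N^*$ for $N\in\mathcal N$. Give the members of $\mathcal M$ fresh blocks of their own, with union $W$. Take one more new element $o$. Lemma B.2 yields two classes, which we pad to a common domain:

| Class | Ground set | Family | Members |
|---|---|---|---|
| $C$ | $\{o\}\cup A\cup U$ | $\mathcal M$ | $\{o\}\cup A\cup U\cup W$ |
| $C'$ | $V_\Sigma\cup A\cup W$ | $\mathcal N$ | $V_\Sigma\cup A\cup U\cup W$ |

A face all of whose nonempty subsets are faces spans a simplex. Hence $(*)$ gives the following facts.

- **(F1)** The faces of $C'$ inside $V_\Sigma\cup A$ form a geometric copy of $K$.
- **(F2)** The faces of $C$ inside $\{o\}\cup A$ form the cone over $B$ with apex $o$.
- **(F3)** The pairs that are not edges of $P_C$ are the opposite pairs and the two-element blocks in $U$ or $W$.
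- **(F4)** If $z\in\{o\}\cup U\cup W$, and $x,y\in A$ are distinct and not opposite, then $\{z,x,y\}$ is a triangular face of $C$.

We show that $C\sqsubseteq C'$ if and only if the cycle is null-homotopic.

**A null-homotopy gives a minor.** Let $g$ send $V_\Sigma$ to $o$ and fix $A\cup U\cup W$. For a face $F$ of $C$, let $Y_F$ be the union of the faces of $P_{C'}$ whose vertices all lie in $g^{-1}(F)$. We need a continuous $f$ with $f(\operatorname{conv}F)\subseteq Y_F$ for every $F$.

We first define $f$ on the cone in (F2). The map $\varphi|_B$ has its image in the four-cycle, so it is null-homotopic in $\Sigma$. On the segment from $p\in B$ to $o$, let $f$ first move straight from $p$ to $\varphi(p)$ in $K$, and then follow a fixed null-homotopy. If $p$ lies in the simplex $\sigma$, the first part stays in the simplex $\sigma\cup\varphi(\sigma)$ and the second stays in $\Sigma$. So the required inclusions hold on the cone.

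Every other face $F$ meets $U\cup W$. We claim that $Y_F$ is star-shaped.

- Suppose $z\in F\cap W$. Then $z$ belongs to no $N\in\mathcal N$ and to no $N^*$. Adding $z$ to a face of $C'$ therefore gives a face.
- Suppose $F\cap W=\emptyset$, and pick $z\in F\cap N^*$ for some $N\in\mathcal N$. Condition $(*)$ for $C$ gives $N^*\not\subseteq F$. A face $F'\subseteq g^{-1}(F)$ of $C'$ thus does not contain $N^*$, and so does not contain $N$. The set $F'\cup\{z\}$ also contains neither, and the other conditions do not involve $z$. Hence $F'\cup\{z\}$ is a face.

In both cases $Y_F$ is star-shaped about $z$, and hence contractible. Now extend $f$ over these faces in order of increasing dimension. At each step the boundary is already mapped into the contractible set $Y_F$, so the extension exists.

**A minor gives a null-homotopy.** Let $(f,g)$ be any witness. Applying Definition 2.3 at the vertices shows that $g$ is onto. Call $x\in C'$ *solitary* if $g^{-1}(g(x))=\{x\}$. Since $|C'|-|C|=m-1$, at most $2m-2$ vertices are not solitary.

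Suppose $x,y$ are solitary and $\{g(x),g(y)\}$ is an edge of $P_C$. Then $f$ maps this edge to a path from $x$ to $y$ that uses only faces contained in $\{x,y\}$. Thus $\{x,y\}$ is an edge of $P_{C'}$, and the path stays in that edge.

Let $A_i^\circ$ be the set of solitary members of $A_i$. Then
$$|A_i^\circ|\ge2,\qquad|A_i^\circ\cup A_{i+2}^\circ|>2m .$$
If $x\in A_i^\circ$ and $y\in A_{i+2}^\circ$, then $\{x,y\}$ is not an edge of $P_{C'}$, so $\{g(x),g(y)\}$ is not an edge of $P_C$. Hence each of $g(A_1^\circ\cup A_3^\circ)$ and $g(A_2^\circ\cup A_4^\circ)$ is connected in the graph of non-edges of $P_C$.

By (F3), the only components of that graph with more than two vertices are $A_1\cup A_3$ and $A_2\cup A_4$. Each has $4m$ vertices. The two images are disjoint and each has more than $2m$ elements, so they lie in different ones of these two components. Choose $x_i\in A_i^\circ$ for each $i$. Then $g(x_i)$ and $g(x_{i+1})$ are distinct, non-opposite members of $A$.

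The set $\{o\}\cup U\cup W$ is larger than $g(U\cup W)$, so it contains some $z\notin g(U\cup W)$. Thus $g^{-1}(z)\subseteq V_\Sigma\cup A$. By (F4), the four triangles $\{z,g(x_i),g(x_{i+1})\}$ form a disk in $P_C$. By (F1), $f$ maps this disk into $K$. It maps the boundary edge by edge onto the cycle $x_1x_2x_3x_4$, so that cycle is null-homotopic in $K$. Applying $\varphi$ shows that $s_1s_2s_3s_4$ is null-homotopic in $\Sigma$.

**Completion of the proof.** Compute $\varepsilon=\frac12\min\{\gamma(C),\gamma(C')\}$. By Theorem 3.2, deciding reducibility would decide the source problem.

For a fixed $k$, the existence of a batch code of length $k$ that is valid at all full-support distributions is a first-order statement over the reals with rational coefficients. It is therefore decidable (Tarski, 1951). By Theorem 3.2, searching over $k$ enumerates the reducible inputs. By Proposition 3.1, a computable bound on $a+b$ would let this search stop on every input, contradicting undecidability. ∎

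### B.5 Proof of Theorem 4.2

**Lower bound.** Gatzouras et al. (2005, Theorem 1.1), improving on Bárány and Pór (2001), prove that there are 0/1 polytopes in $\mathbb R^n$ with at least $(c_0n/\log^2n)^{n/2}$ facets, for an absolute constant $c_0>0$. Let $C_n$ be the corresponding class of sign vectors. The class $\mathcal H_d$ has $3^d$ faces. Theorem 3.2 and Proposition 3.3 give $3^d\ge(c_0n/\log^2n)^{n/2}$, which proves part 2.

**Upper bound.** Regard $C$ as a subset of $\{\pm1\}^n$. For $v\in\mathbb R^n$ and $p\in P_C$, put
$$r(p,v)=\tfrac12\max_{c\in C}\langle v,c-p\rangle .$$
This is nonnegative and affine in $p$. When $v$ is the restriction of $w(D)$ to the $n$ points, $r(c,v)=r_C(c,D)$. Set
$$t=\frac{(n+1)^2}{\varepsilon},\qquad\theta=\frac1{4(n+1)},\qquad\mu_v(c)\propto e^{t\langle v,c\rangle}\quad(c\in C).$$
Let $\rho(v,v')$ be the total variation distance between $\mu_v$ and $\mu_{v'}$.

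The derivative of $\mu_v(c)$ in direction $u$ is $t\mu_v(c)\big(\langle u,c\rangle-\mathbb E_{\mu_v}\langle u,\cdot\rangle\big)$. Summing absolute values and integrating gives
$$\rho(v,v')\le t\|v-v'\|_1.\tag{1}$$
Since $\mu_v(c)\le e^{-2t\,r(c,v)}$, we also have
$$\mu_v\{c:r(c,v)>\varepsilon/(n+1)\}\le2^ne^{-2(n+1)}\le\theta.\tag{2}$$

*Step 1: nearby measures share a good hypothesis.* We claim that for every $u$ there is $c(u)\in C$ such that $r(c(u),v)\le\varepsilon$ whenever $\rho(u,v)\le2\theta$.

We use the centerpoint argument. For each such $v$, the set $S_v=\{c:r(c,v)\le\varepsilon/(n+1)\}$ has $\mu_u$-mass at least $1-3\theta$, by (2). Since $3\theta(n+1)<1$, any $n+1$ of these sets intersect. By Helly's theorem, their finitely many convex hulls share a point $p$.

By Carathéodory's theorem, $p$ is a convex combination of members of $C$ in which some member $c(u)$ has weight at least $1/(n+1)$. Hence $r(c(u),v)\le(n+1)\,r(p,v)\le\varepsilon$.

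*Step 2: there are few distinguishable measures.* Let $0<\eta\le1/2$, and let $u_1,\dots,u_N$ have pairwise $\rho$-distances greater than $\eta$. We claim that
$$\log(2N)\le2\log2+2n\log(8n/\eta^2).\tag{3}$$
We count the values of a sufficient statistic, much as Chow (1961) counts threshold functions.

Put $\Lambda=\log(2N)$, and draw $q=\lceil2\Lambda/\eta^2\rceil$ samples from $\mu_{u_i}$. Any two of the measures have Hellinger affinity at most $\sqrt{1-\eta^2}\le e^{-\eta^2/2}$. Maximum likelihood with fixed tie-breaking therefore returns $i$ with probability at least $1-Ne^{-q\eta^2/2}\ge1/2$.

Its output depends only on the sum of the samples, which takes at most $(q+1)^n$ values. Every index is a possible output, so
$$N\le(q+1)^n\le(4\Lambda/\eta^2)^n .$$
Taking logarithms and using $n\log\Lambda\le\Lambda/2+n\log(2n)$ gives (3).

Now take $\eta=c_1/n^3$ and a maximal separated set $u_1,\dots,u_N$. It is an $\eta$-net for $\rho$. By (3), a sufficiently small absolute constant $c_1$ ensures
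$$\log N=O(n\log n),\qquad64\,\eta\log(4N)\le\theta.\tag{4}$$
These bounds do not depend on $C$ or $\varepsilon$.

*Step 3: Lipschitz binary measurements.* Fix $d=d_n=O(n\log n)$ with $d>32\log N$. We construct functions $\psi_1,\dots,\psi_d:\mathbb R^n\to[-1,1]$, each $(1/\eta)$-Lipschitz for $\rho$, such that
$$\rho(v,v')>2\theta\ \Longrightarrow\ \psi_j(v)=1\text{ and }\psi_j(v')=-1\text{ for some }j.\tag{5}$$
If $N=1$, there are no such pairs and we take $\psi_j=0$. Otherwise, we combine exponential shifts (Miller et al., 2013) with randomly signed clusters, as in metric embeddings (cf. Rao, 1999).

Let $\xi_1,\dots,\xi_N$ be exponential variables with mean $32\eta$, and let $\sigma_1,\dots,\sigma_N$ be uniform signs, all independent. Put
$$s_i(v)=\xi_i-\rho(v,u_i),\qquad\phi(v)=\sum_i\sigma_i\Big(s_i(v)-\max_{l\ne i}s_l(v)\Big)_+ .$$
Each summand is 2-Lipschitz, and at most one is nonzero at any point. Thus $\phi$ is 4-Lipschitz. Call the index with the largest score $s_i(v)$ the *winner* at $v$.

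For every real $y$, we have $\Pr[\xi_i>y+8\eta]\ge e^{-1/4}\Pr[\xi_i>y]$. Conditioning on the other shifts and summing over $i$ gives
$$\Pr[\,|\phi(v)|>8\eta\,]\ge e^{-1/4}\ge3/4 .$$
By (4), all shifts are at most $\theta/2$ with probability at least $3/4$. In that case the winner at a net point lies within $\theta/2$ of it, because the net point's own score is nonnegative.

Consider net points $u,u'$ with $\rho(u,u')>\theta$. With probability at least $1/4$, their winners differ and both win by more than $8\eta$. The signs are independent of this event, so
$$\Pr[\phi(u)>8\eta,\ \phi(u')<-8\eta]\ge1/16 .$$
Since $N^2e^{-d/16}<1$, there are $d$ realizations $\phi_1,\dots,\phi_d$ such that every such ordered pair is separated in this way by one of them.

Let $\psi_j$ be $\phi_j/(4\eta)$ clipped to $[-1,1]$. If $\rho(v,v')>2\theta$, their nearest net points are more than $\theta$ apart. Moving to a nearest net point changes $\phi_j$ by at most $4\eta$. This proves (5).

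*Step 4: the batch code.* Let $k=\lceil4nt^2/\eta^2\rceil=O(n^{11}/\varepsilon^2)$. From a batch, compute the empirical version $\hat v$ of the vector $v$ associated with $D$. Emit a uniformly random point $j\in\{1,\dots,d\}$, with a random label of mean $\psi_j(\hat v)$. Then
$$w(\Phi_E(D))_j=\mathbb E\psi_j(\hat v)/d .$$
Since $\mathbb E\|\hat v-v\|_1\le\sqrt{n/k}$, inequality (1) gives
$$|\mathbb E\psi_j(\hat v)-\psi_j(v)|\le\frac t\eta\sqrt{\frac nk}\le\frac12 .$$

Call $h\in\mathcal H_d$ *compatible with $u$* if $h(j)=\psi_j(u)$ whenever $|\psi_j(u)|=1$. A labeling that is not compatible with $v$ has excess risk at least $1/(2d)$ under $\Phi_E(D)$. So every labeling with excess risk at most $1/(4d)$ is compatible with $v$.

For each $h$, choose some $u$ with which it is compatible and set $g(h)=c(u)$. If there is no such $u$, define $g(h)$ arbitrarily. If $h$ is compatible with $v$, then (5) gives $\rho(u,v)\le2\theta$, and Step 1 gives $r(g(h),v)\le\varepsilon$. The code is therefore valid at every $D$, and Proposition 3.1 completes the proof. ∎

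### B.6 Proof of Proposition 4.3

For $v\in\Omega=(-1,1)^{\mathcal X}$, let $D^v(x,y)=(1+yv_x)/|\mathcal Z|$. This distribution has full support and is affine in $v$, and $w(D^v)=v/|\mathcal X|$.

Take $\varepsilon_i\to0$. Proposition 3.1 gives batch codes $(E_i,g_i)$ of length one. The functions
$$\ell_{i,j}(v)=w(\Phi_{E_i}(D^v))_j,\qquad1\le j\le d,$$
are affine. Replace any that vanish identically by the constant 1, and scale each to have a unit coefficient vector. Wherever none of them vanishes, their sign vector is an optimal member of $\mathcal H_d$ for $\Phi_{E_i}(D^v)$. Pass to a subsequence along which $g_i=g$ is constant and each $\ell_{i,j}$ converges to a nonzero affine function $\ell_j$.

Suppose $v\in\Omega$ lies in none of the zero sets of the $\ell_j$. For large $i$, the signs of the $\ell_{i,j}(v)$ agree with those of the $\ell_j(v)$. Validity and $\varepsilon_i\to0$ then imply that $g(\operatorname{sign}\ell(v))$ maximizes $\langle v,\cdot\rangle$ over $C$. The sign vector is constant near $v$, so the same vertex is a maximizer throughout a neighborhood of $v$. It is therefore the unique maximizer at $v$.

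For an edge with direction $e$, the vectors in $\Omega$ that expose exactly this edge form a nonempty relatively open subset of $e^\perp$. By the previous paragraph, this subset is covered by the at most $d$ hyperplanes $\{\ell_j=0\}$. Hence $e^\perp$ is one of them, which proves the bound.

The class in the statement spans a pyramid over a cube. The $2^{n-1}$ edges at its apex have distinct directions. ∎
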